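\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{thm}[propo]{Theorem}
\newtheorem{remark}[propo]{Remark}

\def\eps{\epsilon}
\def\E{\mathbb E}
\def\Ec{{\mathbb E}_{\rm c}}
\def\prob{\mathbb P}
\def\R{\mathbb R}
\def\<{\langle}
\def\>{\rangle}
\def\cF{{\cal F}}
\def\cE{{\cal E}}
\def\cH{{\cal H}}
\def\cB{{\cal B}}
\def\cA{{\cal A}}
\def\hM{\widehat{M}}
\def\hu{\hat u}
\def\hv{\hat v}
\def\hz{\hat z}
\def\bv{\bar v}
\def\op{{\rm op}}
\def\one{{\bf 1}}
\def\RMSE{{\rm RMSE}}

\begin{document}

\title{Optimal Matrix Completion with Multiplicative\\ and Other Entry-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the reconstruction of an $n\times n$ matrix of rank $r$ with Gaussian factors from a random set $E$ of entries, when the law of the noise on each entry depends on its value. For a general class of symmetric noise models, we prove that the optimal root mean squared error is of order
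\[
(rn/|E|)^{1/\gamma}+(n/|E|)^{1/\gamma'}\,,
\]
and that a polynomial-time algorithm attains it. The exponents $\gamma,\gamma'\le2$ measure how the noise law responds, in Hellinger distance, to shifting and to rescaling an entry. The bounds lose no logarithmic factors, and cover ranks from polylogarithmic in $|E|/n$ up to $n^{1/4}$. For multiplicative Gaussian noise of relative size $\sigma$ and $|E|\gg r^2n$ we also find the constant: the optimal error is asymptotic to $\sigma(1+2\sigma^2)^{-1/2}\sqrt{2n/|E|}$. It does not depend on the rank, and it is smaller by a factor $\sqrt{(1+2\sigma^2)r}$ than the oracle bound for additive noise of the same power.
\end{abstract}

\section{Introduction}

How accurately can a low rank matrix $M$ be reconstructed from a few of its entries, if the noise on each entry depends on the entry itself? Such noise is common. Ratings are rounded, range measurements have errors proportional to the range, and shot noise grows with intensity. The usual benchmark, however, comes from additive Gaussian noise of variance $\sigma^2$. It is the oracle bound of Cand\`es and Plan \cite{CP10} on the root mean squared error (RMSE),
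\begin{equation}
\sigma\sqrt{(2nr-r^2)/|E|}\,.\label{eq:oracle}
\end{equation}
Keshavan and Oh \cite{KO09} found numerically that {\sc OptSpace} nearly meets this bound under additive Gaussian noise. Under multiplicative or quantization noise of the same power, most of the algorithms they tested did worse. Their experiments leave open whether the loss is due to the noise or to the algorithms, and what should replace (\ref{eq:oracle}). We answer both questions for their random matrix model, when the rank is moderately large.

\subsection{Prior and related work}

For additive Gaussian noise, Keshavan, Montanari and Oh \cite{KMOnoise} proved that {\sc OptSpace} attains (\ref{eq:oracle}) up to a constant, and Chen, Fan, Ma and Yan \cite{CFMY19} attained the constant itself. Entry-dependent noise has been studied mainly for smooth likelihoods, such as noisy one-bit observations \cite{DPBW14}, Poisson counts \cite{MD19} and exponential families \cite{HG26}. For a fixed noise model, the error bounds in these works are at best of order $\sqrt{rn/|E|}$. When the signal is weak, a smooth noise model enters only through its Fisher information \cite{LKZ15,MRY18}. Replica predictions for general noise, with $|E|$ proportional to $rn$, are given in \cite{KKMSZ16}. For multiplicative noise, Kir\'aly and Theran \cite{KT13} treated rank one, and Barash and Gavish \cite{BG17} found the best singular value shrinker.

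Faster rates are known in problems with a known design. In classical statistics, non-regular rates are governed by the Hellinger distance \cite{LeCam73,IH81}. In quantized compressed sensing, efficient algorithms attain an error inversely proportional to the number of measurements, up to logarithms \cite{MM22,CY24}. The closest work to ours is that of Baby, Das, Nagaraj and Netrapalli \cite{BDNN23}. For heteroscedastic regression with $m$ known Gaussian covariates in $\R^d$, including multiplicative noise, they obtained the squared error $1/m+(d/m)^2$ up to logarithms. This is the problem of estimating one row of $M$ when the right factor is given.

In matrix completion neither factor is given. The errors in one factor are as large as the accuracy sought for the other, and they are correlated with the true factor. Dealing with these errors is the main difficulty here.

Several of our tools are adapted from elsewhere. Bounded Hellinger tests are used in $\rho$-estimation \cite{BBS17}, smoothed scores in \cite{GLPV22}, and shrinking windows in the learning of halfspaces \cite{ABL17}. Alternating updates on fresh samples appear in \cite{JNS13}. The approximation of high-dimensional inner product kernels by polynomials is familiar from kernel regression \cite{GMMM21}.

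\subsection{Contributions and outline}

Our main result, Theorem \ref{thm:main}, determines the optimal RMSE, up to a constant, for a general class of entry-dependent noise models. It is the sum of two terms. The first is the cost of finding the directions of the rows of the two factors, and the second is the cost of finding their lengths. The two terms can have different exponents. The upper bound is attained in polynomial time, and the lower bound holds for every estimator.

Next, Theorem \ref{thm:mult} gives the exact asymptotic error for multiplicative Gaussian noise. Once $|E|\gg r^2n$, only the $2n$ lengths contribute to it. Thus at large rank multiplicative noise is much easier than additive noise of the same power.

These results assume Gaussian factors, a known noise model, and a rank that is at least a large power of $\log(|E|/n)$. In particular they make no prediction at $r=4$, the rank used for these noise models in \cite{KO09}. Remark \ref{rem:small} shows that the general law is false without some lower bound on the rank.

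Section \ref{sec:model} defines the model. Section \ref{sec:alg} describes the algorithm and states the propositions behind it. Section \ref{sec:results} states the theorems and applies them to specific noise models. The proofs are in the appendices.

\section{The model definition}\label{sec:model}

Let $u_1,\dots,u_n,v_1,\dots,v_n$ be independent ${\cal N}(0,I_r)$ vectors, and let
\[
M_{ij}=\<u_i,v_j\>/\sqrt r\,.
\]
This is the model of \cite{KO09}, scaled so that the entries have variance one. Each position belongs to $E$ independently with probability $p=\eps/n$, so that $|E|\approx\eps n$. A \emph{noise model} is a Markov kernel $(W_t)_{t\in\R}$ on $\R$. Given $M$, the variables $Y_{ij}\sim W_{M_{ij}}$ are independent, and we observe $E$ and $(Y_{ij})_{(i,j)\in E}$. The error of an estimate $\hM$ is $\RMSE=\|\hM-M\|_F/n$.

Throughout, $g$ is a standard normal variable. For an interval $I$, define
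\[
H^2(s,t)=\int\big(\sqrt{dW_s}-\sqrt{dW_t}\big)^2\,,\qquad \cH_I(h)=\int_IH^2(t,t+h)\,dt\,.
\]
We say that $W$ has \emph{exponents} $(\gamma,\gamma')$, where $0<\gamma\le\gamma'\le2$, if the following hold for some constant $L$.
\begin{itemize}
\item[{\bf A0.}] If $Y\sim W_t$ then $-Y\sim W_{-t}$. There is a bounded odd function $\varphi$ such that $\E[g\varphi(Y)]=1$ when $Y\sim W_g$.
\item[{\bf A1.}] $\cH_I(h)\le L|h|^\gamma$ for all $h$ and all intervals $I$ of length one. For some compact interval $I_1$, we have $\cH_{I_1}(h)\ge h^\gamma/L$ for all small $h>0$.
\item[{\bf A2.}] $\int H^2(t,e^ht)e^{-t^2/8}dt\le L|h|^{\gamma'}$ for all $h$. For some compact interval $I_2\subset(0,\infty)$, we have $\cH_{I_2}(h)\ge h^{\gamma'}/L$ for all small $h>0$. For some open interval $I\supset I_2$, we have $\cH_I(h)\le L|h|^{\gamma'}$ for all $h$.
\end{itemize}
The second part of A0 only says that $\E[g\,|\,Y]$ is not identically zero. A1 describes the response to a shift of the entry. A2 describes the response to a rescaling, which is comparable to a shift except near $t=0$. We do not require a density, moments, or finite Fisher information. Set
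\begin{equation}
\delta_*=\Big(\frac r\eps\Big)^{1/\gamma}+\Big(\frac1\eps\Big)^{1/\gamma'}\,,\qquad
\theta=\sqrt{\frac r\eps}+\frac1{\sqrt r}\,.
\end{equation}
Here $\delta_*$ is the target accuracy, and $\theta$ will be the accuracy of the initial estimate.

Fix a tolerance $\eta\in(0,1/100]$. We work in the range
\begin{equation}
(\log\eps)^{K}\le r\le n^{1/4}\,,\qquad C_0r\le\eps\le n\,,\label{eq:range}
\end{equation}
where $K$ is a large absolute constant and $C_0$ is large in terms of $W$ and $\eta$. The letters $C,c$ denote positive constants that depend only on $W$ and $\eta$.

We write $|\cdot|$ for the Euclidean norm and $\bv=v/|v|$. For a random vector $X$, we write $\|X\|_q=(\E|X|^q)^{1/q}$ and $[X]_q=\sup_{|e|=1}\|\<e,X\>\|_q$. For $q\ge2$ and a fixed matrix $A$, Minkowski's inequality gives
\begin{equation}
\|AX\|_q\le\|A\|_F\,[X]_q\,.\label{eq:mink}
\end{equation}

\section{Algorithm}\label{sec:alg}

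The algorithm starts from a spectral estimate $(u_i^0,v_j^0)$ of the factors. It then improves the rows and the columns in turn, using score functions of decreasing bandwidth. From the current estimates $(\hu_i,\hv_j)$ it predicts
\begin{equation}
\hz_{ij}=\frac{\<\hu_i,\hv_j\>-\lambda\<\hu_i-u_i^0,\hv_j-v_j^0\>}{\sqrt r}\,,\qquad
\lambda=\begin{cases}1&\text{if }\eps<r^2,\\0&\text{if }\eps\ge r^2.\end{cases}\label{eq:pred}
\end{equation}
When $\lambda=1$, this is the product linearized at the initial estimate.

Let $\delta_\ell=2^\ell\delta_*$. Let $\ell_1$ be the least positive integer with $\ell_1^8\delta_{\ell_1}\ge\theta$, and let $\ell_0$ be a large integer depending on $W$ and $\eta$.

\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\bf Algorithm 1 :} {\sc Multiscale Completion} (one run)}\\
\hline
\multicolumn{2}{l}{{\bf Input:} observations, rank $r$, sampling rate $p$, noise model $W$, tolerance $\eta$}\\
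\multicolumn{2}{l}{{\bf Output:} estimates of the entries whose row and column remain active}\\
1:& Compute $u_i^0,v_j^0$ as in Section \ref{sec:init}, and set $\hu_i=u_i^0$, $\hv_j=v_j^0$;\\
2:& {\bf If} $\ell_1\ge\ell_0+2$, {\bf for} $\ell=\ell_1,\ell_1-1,\dots,\ell_0+1$ {\bf do}:\\
3:& \quad Apply {\sc Refine} with bandwidth $\ell^{40}\delta_\ell$ and batch size $\lceil n/\ell^2\rceil$,\\
& \quad to the rows if $\ell_1-\ell$ is even and to the columns otherwise;\\
4:& Return $\hM_{ij}=\hz_{ij}$.\\
\hline
\end{tabular}
\end{center}

\subsection{Active and retired indices}

At first all rows and columns are \emph{active}. To update the active rows, a run \emph{retires} a batch of columns, chosen in advance, and uses the entries between that batch and the active rows. Columns are updated in the same way. For large $\ell_0$, a run retires at most $3\eta n$ indices on each side. We make three runs, the $k$th of which retires only indices in the $k$th third of $\{1,\dots,n\}$. Every entry is estimated by at least one run, and we use the first.

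Let $\cF$ be the $\sigma$-field generated by the retired factors and by the observations, including the pattern $E$, between retired rows and retired columns. The \emph{state} of an active row consists of its factor and its observations in retired columns, and similarly for a column. Given $\cF$, all these states are independent, and the states on each side are identically distributed. Their factors remain standard Gaussian. The estimates attached to an active index are functions of $\cF$ and its state.

We can therefore speak of a generic row with factor $u$ and an independent generic column with factor $v$. We write $z=\<u,v\>/\sqrt r$. Probabilities and norms of generic quantities are conditional on $\cF$, and $\Ec$ averages over the column alone. Retiring a batch extends the states on the opposite side, but does not change the law of any generic quantity already defined.

\subsection{Initialization}\label{sec:init}

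Retire $n_0=\lceil\eta n\rceil$ rows and $n_0$ columns. On this block, let $A$ have entries $\varphi(Y_{ij})/p$ on $E$ and $0$ elsewhere. Trim $A$ as in \cite{KMO10}, by setting to zero the rows and columns with more than $2pn_0$ observations. Let $X_L$ and $X_R$ contain the top $r$ left and right singular vectors, scaled to length $\sqrt{n_0}$.

Among matrices whose rows have length at most $2\sqrt r$, let $\tilde U$ minimize $\|\tilde U-X_L\|_\op$ to within $\theta\sqrt{n_0}$. This is a semidefinite program. For an active column $j$, let $v_j^0$ be the projection onto the ball of radius $2\sqrt r$ of
\[
\tilde v_j=\frac{\sqrt r}{pn_0}\sum_{i\text{ retired},\ (i,j)\in E}\varphi(Y_{ij})\,\tilde u_i\,,
\]
where the $\tilde u_i$ are the rows of $\tilde U$. Define $u_i^0$ symmetrically, using $X_R$. The following is proved in Appendix \ref{app:init}.

\begin{propo}\label{pro:init}
With probability at least $1-\eta$, there is an $\cF$-measurable orthogonal matrix $O$ such that $x^0=u^0-Ou$ and $y^0=v^0-Ov$ satisfy
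\[
[x^0]_{1000}+[y^0]_{1000}\le C\theta\,,\qquad \|x^0\|_q+\|y^0\|_q\le Cq\,\theta\sqrt r\quad\text{for all }q\ge2\,.
\]
\end{propo}

Rotating all the factors by $O$ changes neither $M$ nor the conditional law of the active factors. In the analysis we therefore take $O=I$.

\subsection{Score functions}

A score compares an observation $Y\sim W_z$ with a prediction $z+\Delta$. Its mean should be close to $-\Delta$ after averaging over $z$, and its variance should be small. The likelihood need not be differentiable, so we build scores from tests between $W_s$ and $W_{s+h}$. Appendix \ref{app:score} gives the explicit formula and proves the following.

\begin{propo}\label{pro:score}
For every small $h>0$ there are a function $\psi_h:\R^2\to\R$ and functions $b,w,\omega$ on $\R$, with $0\le\omega\le Ch^{-2}$ and $\int\omega\le C$, such that for all $z,\Delta$ and $Y\sim W_z$:
\begin{itemize}
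\item[(i)] $|\E\psi_h(Y,z+\Delta)-b(z)+w(z)\Delta|\le h\,\omega(z)\,(\Delta^2/h^2+\Delta^4/h^4)$, with $|w|\le\omega$ and $|b|\le h\omega$;
\item[(ii)] $|\int b\phi|\le Ch^2$ for every $1$-Lipschitz function $\phi$;
\item[(iii)] $|\psi_h|\le Ch^{1-\gamma}$ and $\E\psi_h(Y,z+\Delta)^2\le h^{2-\gamma}\omega(z)(1+\Delta^4/h^4)$;
\item[(iv)] $w$ is even and $\E w(g)=1$.
\end{itemize}
There is also a function $\chi_h$ that satisfies (i)--(iii), with the same $\omega$, with $\gamma'$ in place of $\gamma$, and with functions $\tilde b,\tilde w$ in place of $b,w$. The function $\tilde w$ is odd, and $\E[g\tilde w(g)]=1$.
\end{propo}

\subsection{The refinement step}

The score $\psi_h$ corrects the direction of a factor, and $\chi_h$ corrects its length.

\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\sc Refine} (for rows)}\\
\hline
\multicolumn{2}{l}{{\bf Input:} bandwidth $h$, batch size}\\
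1:& Retire a batch $B$ of columns, and let $N=p|B|$;\\
2:& For each active row $i$, summing over $j\in B$ with $(i,j)\in E$, compute\\
& \quad $S=\frac{\sqrt r}{N}\sum_j\psi_h(Y_{ij},\hz_{ij})\,v_j^0$ \ and \ $s=\frac1N\sum_j\chi_h(Y_{ij},\hz_{ij})$;\\
3:& Let $\Pi$ be the projection onto the orthogonal complement of $u_i^0$;\\
4:& Project $\Pi S+su_i^0$ onto the ball of radius $h\sqrt r$, and add the result to $\hu_i$.\\
\hline
\end{tabular}
\end{center}

Algorithm 1 uses polynomially many arithmetic operations and $O(|E|)$ evaluations of $\varphi,\psi_h,\chi_h$. These are scalar functions determined by $W$ and $h$, and we count each evaluation as one operation.

The weight $w$ in Proposition \ref{pro:score} may be concentrated on a set of length about $h$. A row then learns only from a thin slab of columns, and the column errors might be unusually large or biased on that slab. The next proposition rules this out for almost all rows, \emph{however the error of a column depends on its factor}. It is proved in Appendix \ref{app:avg}. Write $\|X\|_\omega=(\Ec[\omega(z)X^8])^{1/8}$.

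\begin{propo}\label{pro:avg}
Let $\omega\ge0$, let $w$ be even and let $\tilde w$ be odd. Assume that each has $L^1$ norm at most $1$ and is bounded by $\exp(r^{1/4})$. Let $y\in\R^r$ be a function of the state of the column. There is an absolute constant $c_1>0$ such that, for large $r$, the following hold outside a set of $u$ of probability $\exp(-r^{c_1})$.
\begin{itemize}
\item[(a)] $\Ec\,\omega(z)\le C$, and simultaneously for all $a\in\R^r$,
\[
\|\<a,y\>\|_\omega\le C\big(\Ec\<a,y\>^{16}\big)^{1/16}+r^{-2}|a|\,\|y\|_{16}\le C'|a|\,[y]_{16}\,.
\]
\item[(b)] If $\Ec[yv^T]=0$, then $\big|\Ec[w(z)\<u,y\>v]\big|+\big|\Ec[\tilde w(z)\<u,y\>]\big|\le r^{-1/8}\|y\|_4$.
\end{itemize}
\end{propo}

The condition in (b) can always be arranged, because the factorization of $M$ is not unique.

\subsection{A modification for multiplicative noise}

Suppose that $Y_{ij}=M_{ij}(1+\sigma\xi_{ij})$, with independent standard normal $\xi_{ij}$. The Fisher information that one observation carries about $\log|M_{ij}|$ is $J=\sigma^{-2}+2$. The following variant first makes the errors in direction negligible, and then estimates the lengths efficiently. For an array $t$ on the active block, let $(\cA t)_{ij}$ be the mean of row $i$, plus the mean of column $j$, minus the overall mean.

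\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\bf Algorithm 2 :} {\sc Multiplicative Completion} (one run)}\\
\hline
1:& Run steps 1--3 of Algorithm 1, and let $\ell=\lceil\log\log\min\{r,\eps/r^2\}\rceil$;\\
2:& Apply {\sc Refine} to the rows with $h=\ell^3\delta_*$, then to the columns with $h=\ell^9\delta_*$,\\
& both times with batch size $\lceil\eta n\rceil$ and with $s$ replaced by $0$;\\
3:& On the active block, set $t_{ij}=\frac1{pJ}\Big(\frac{Y_{ij}(Y_{ij}-\hz_{ij})}{\sigma^2\hz_{ij}^2}-1\Big)$\\
& if $(i,j)\in E$ and $|\hz_{ij}|\ge\ell^{-1/2}$, and set $t_{ij}=0$ otherwise;\\
4:& Return $\hM_{ij}=\hz_{ij}\,(1+(\cA t)_{ij})$.\\
\hline
\end{tabular}
\end{center}

A run retires at most $5\eta n$ indices on each side. Three runs are combined as before.

\section{Results for randomly generated matrices}\label{sec:results}

\subsection{General noise models}

\begin{thm}\label{thm:main}
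Let $W$ have exponents $(\gamma,\gamma')$, and assume (\ref{eq:range}).
\begin{itemize}
\item[(a)] If $\gamma\ge1$ or $\eps\ge r^2$, then Algorithm 1 achieves $\RMSE\le C\delta_*$ with probability at least $1-9\eta$.
\item[(b)] Every estimator has $\RMSE\ge c\,\delta_*$ with probability at least $1-\eta$, even if it is given $v_1,\dots,v_n$.
\end{itemize}
\end{thm}

The two parts are proved in Appendices \ref{app:upper} and \ref{app:lower}. For $\gamma\ge1$ they cover every sample size from a constant times the number of degrees of freedom up to the full matrix. They also show that knowing one factor improves the error by at most a constant.

In all the examples below, $\E\,{\rm sign}(Y)$ has the sign of $t$ when $Y\sim W_t$. Hence A0 holds with $\varphi$ a multiple of the sign function.

\subsection{Additive noise}

For Gaussian noise, $H^2(t,t+h)\asymp\min\{1,h^2\}$. The exponents are $(2,2)$, and we recover the order of (\ref{eq:oracle}). For noise with density proportional to $(1-y^2)^{\gamma-1}$ on $(-1,1)$, where $0<\gamma<2$, we have $H^2(t,t+h)\asymp\min\{1,|h|^\gamma\}$. The exponents are $(\gamma,\gamma)$. In both cases the first term of $\delta_*$ dominates.

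\subsection{Multiplicative Gaussian noise}

Let $Y=t+\sigma|t|^\beta\xi$, with $\xi$ standard normal and $0<\beta\le1$. The case $\beta=1$ is multiplicative noise, and $\beta=1/2$ has the variance of shot noise. The formula for the Hellinger distance between normal laws gives
\[
H^2(t,t+h)\asymp\min\big\{1,\;h^2(|t|^{-2\beta}+t^{-2})\big\}\qquad\text{for }|t|\ge2|h|\,.
\]
Integrating this, with $H^2\le2$ on $|t|<2|h|$, shows that the exponents are $(1,2)$. For every such $\beta$, the optimal RMSE is therefore of order
\[
\frac{rn}{|E|}+\sqrt{\frac n{|E|}}\,.
\]
Entries close to zero are observed very precisely, and they fix the directions of the factors. About the lengths they are no more informative than other entries. When the second term dominates, we can identify its constant.

\begin{thm}\label{thm:mult}
Let $Y_{ij}=M_{ij}(1+\sigma\xi_{ij})$ with $\sigma>0$ fixed. Let $n\to\infty$ with $(\log\eps)^K\le r\le n^{1/4}$, $\eps\le n$ and $\eps/r^2\to\infty$. Put
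\[
\delta_\times=\sqrt{\frac2{J\eps}}=\frac{\sigma}{\sqrt{1+2\sigma^2}}\sqrt{\frac2\eps}\,.
\]
\begin{itemize}
\item[(a)] Algorithm 2 achieves $\RMSE\le(1+3\eta)\delta_\times$ with probability at least $1-9\eta-o(1)$. Hence, if $\eta\to0$ slowly enough, it achieves $(1+o(1))\delta_\times$ with probability tending to one.
\item[(b)] Every estimator has $\E[\RMSE^2]\ge(1-o(1))\delta_\times^2$. For fixed $\eta$, no estimator achieves $\RMSE\le(1-\eta)\delta_\times$ with probability tending to one.
\end{itemize}
\end{thm}

The proof is in Appendix \ref{app:mult}. At the noise ratio $\sigma=1/2$ used in \cite{KO09}, the optimal error is asymptotically smaller than (\ref{eq:oracle}) by a factor $\sqrt{3r/2}$.

\subsection{Quantization noise}

Let $Y$ be the point of $a(\mathbb Z+\frac12)$ nearest to $t$, with ties broken by a fair coin. Away from ties, $H^2(s,t)$ equals $2$ if a threshold separates $s$ from $t$, and $0$ otherwise. The exponents are $(1,1)$, so the optimal RMSE is of order $rn/|E|$. This example also shows why the rank must grow.

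\begin{remark}\label{rem:small}
For this quantizer, fixed $r$ and large $\eps$, every estimator has $\E[\RMSE^2]\ge c(a,r)(\log\eps)^{-1-r/2}$.
\end{remark}

The proof is at the end of Appendix \ref{app:lower}.

\appendix

\section{Proof of Proposition \ref{pro:init}}\label{app:init}

We first list the standard facts used in the appendices. Let $P_k$ be the orthonormal Hermite polynomials.
\begin{itemize}
\item For unit vectors $e,e'$ we have $\E[P_k(\<u,e\>)P_m(\<u,e'\>)]=\one_{k=m}\<e,e'\>^k$. Cram\'er's inequality states that $|P_k(t)|\le1.09\,e^{t^2/4}$.
\item If $v,v'$ are independent and $\tau=\<\bv,\bv'\>$, then $\E[|\tau|^k\,|\,v]\le(k/r)^{k/2}$ for $k\ge2$.
\item A Hilbert space valued polynomial $Q$ of degree $k$ in a Gaussian vector satisfies $\|Q\|_q\le q^{k/2}\|Q\|_2$ for $q\ge2$ (hypercontractivity \cite{Janson}).
\item Let $X_i$ be independent centered vectors in a Hilbert space, with $|X_i|\le B$ and $\sum\E|X_i|^2\le V$. Then $\prob(|\sum X_i|>C(\sqrt{Vt}+Bt))\le2e^{-t}$ (Bernstein's inequality \cite{Pinelis}).
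\end{itemize}

In this appendix, $U,V\in\R^{n_0\times r}$ are the retired factors and $M=UV^T/\sqrt r$ is the retired block. We use finitely many events, each of which has probability as close to one as desired once $C$ is large.

Let $f(t)=\int\varphi\,dW_t$ and $F(t)=f(t)-t$. With $\rho=|v|/\sqrt r$, expand
\[
F(z)=\sum_{k\text{ odd}}a_k(\rho)P_k(\<u,\bv\>)\,,\qquad \sum_ka_k(\rho)^2\le C(1+\rho^2)\,.
\]
The function $\rho\mapsto\E[gf(\rho g)]$ is bounded, is Lipschitz on $[1/2,\infty)$, and equals $1$ at $\rho=1$. Hence $|a_1(\rho)|\le C|\rho-1|$.

\paragraph{Step 1: the nonlinear part is small.}
Let $T$ be the operator on Gaussian $L^2$ with kernel $F(z)$. If $\|\phi\|_2=1$, then $\|T\phi\|_2^2=\sum_k|\E[\phi(v)a_k(\rho)\bv^{\otimes k}]|^2$. Recall that $\rho$ and $\bv$ are independent.

The term $k=1$ is at most $\E a_1^2/r\le C/r^2$. For a symmetric tensor $Z$ of unit norm, $\E\<Z,v^{\otimes3}\>^2=6+9|{\rm tr}\,Z|^2\le6+9r$. Thus $\E\<Z,\bv^{\otimes3}\>^2\le C/r^2$, and the term $k=3$ is at most $C/r^2$. Write the remaining terms as expectations over two independent columns. By Cauchy--Schwarz, their sum is at most $C(\E\tau^{10})^{1/2}\le Cr^{-5/2}$. Therefore $\|T\|\le C/r$.

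Apply $F$ to $M$ entrywise. Let $\Sigma$ be the Gram matrix of the functions $F_i=F(\<u_i,\cdot\>/\sqrt r)$ in $L^2$. Computing variances gives $\|F(M)F(M)^T-n_0\Sigma\|_F\le Cn_0^{3/2}$. The same computation in Hilbert--Schmidt norm gives $\|\Sigma\|_\op=\|\sum_iF_i\otimes F_i\|_\op\le n_0\|T\|^2+C\sqrt{n_0}$. Since $r\le n^{1/4}$, we obtain $\|F(M)\|_\op\le Cn_0/r$.

\paragraph{Step 2: the singular vectors.}
Let $\Phi=(\varphi(Y_{ij}))$ on the whole block. Lemma 3.2 of \cite{KMO10} states that, for any matrix $\Phi$ with bounded entries, the trimmed sample differs from $p\Phi$ by at most $C\sqrt{pn_0}$ in operator norm, with probability at least $1-n_0^{-3}$. Given $M$, the matrix $\Phi-f(M)$ has independent, centered, bounded entries, so its norm is at most $C\sqrt{n_0}$. Together with Step 1, this gives
\[
\|A-UV^T/\sqrt r\|_\op\le C\theta n_0/\sqrt r\,.
\]
The matrices $U/\sqrt{n_0}$ and $V/\sqrt{n_0}$ are within $C\sqrt{r/n_0}\le C\theta$ of their polar factors $U_1$ and $V_1$. Hence $\|\sqrt rA/n_0-U_1V_1^T\|_\op\le C\theta$. Apply the Davis--Kahan theorem to the top $r$ eigenvectors of the symmetric dilations of these two matrices. It gives a single orthogonal $O$ with
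\[
\|X_L-UO^T\|_\op+\|X_R-VO^T\|_\op\le C\theta\sqrt{n_0}\,.
\]
The rows of $U$ longer than $2\sqrt r$ have total squared length at most $Cn_0e^{-cr}$. Setting those rows of $UO^T$ to zero gives a feasible point of the semidefinite program. So $\|\tilde U-UO^T\|_\op\le C\theta\sqrt{n_0}$. The events used below are invariant under rotations of $U$, so we take $O=I$.

\paragraph{Step 3: a generic column.}
Let $z_i=\<u_i,v\>/\sqrt r$ and ${\bf F}=(F(z_i))_{i\le n_0}$. Then
\[
\tilde v-v=\sqrt r\,a_1(\rho)\bv+\frac{(\tilde U-U)^TUv}{n_0}+\Gamma_1+\frac{\sqrt r}{n_0}(\tilde U-U)^T{\bf F}+\Gamma_2\,,
\]
where $\Gamma_1=\frac{\sqrt r}{n_0}\sum_i(f(z_i)u_i-\E_u[f(z)u])$ and $\Gamma_2=\tilde v-\E[\tilde v\,|\,\cF,v]$. We check both bounds of the proposition for each term. For the first two terms they follow from Gaussian concentration.

For fixed $v$, each coordinate of $\Gamma_1$ is a sum of independent centered sub-Gaussian variables. Thus $\E_U\exp(cn_0|\Gamma_1|^2/r^2)\le2$. By Fubini's theorem and Markov's inequality, with high probability over $U$ we have $\|\Gamma_1\|_q\le C\sqrt q\,r/\sqrt{n_0}\le C\sqrt q\,\theta$ for all $q$.

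The fourth term has length at most $C\theta\sqrt r(1+\rho)$. To bound its marginals, let $k=1000$ and let ${\bf F}'$ correspond to an independent column. For every $d\in\R^{n_0}$,
\[
\Ec\<d,{\bf F}\>^k=\<d^{\otimes k},\Ec{\bf F}^{\otimes k}\>\le|d|^k\big(\E_{v,v'}\<{\bf F},{\bf F}'\>^k\big)^{1/2}\,.
\]
Over $U$, the variable $\<{\bf F},{\bf F}'\>/n_0$ is an average of independent terms with mean $\sum_ma_m(\rho)a_m(\rho')\tau^m$. Its $L^k$ norm over $(U,v,v')$ is therefore at most $C(r^{-3/2}+n_0^{-1/2})\le Cr^{-3/2}$. Apply Markov's inequality over $U$, and take $d=(\tilde U-U)e$. This bounds $[\,\cdot\,]_k$ of the fourth term by $C\theta r^{-1/4}$.

Given $v$, the term $\Gamma_2$ is a sum of independent centered vectors of length at most $Cr/\eps$. Its total variance is at most $Cr^2/\eps$, and its variance in any direction is at most $Cr/\eps$. Bernstein's inequality gives both bounds.

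Finally, $y^0=\mu(\tilde v-v)-(1-\mu)v$ for some $\mu\in(0,1]$. We have $\mu<1$ only if $|\tilde v-v|\ge\sqrt r/2$ or $|v|\ge3\sqrt r/2$. This event has probability at most $Ce^{-c/\theta}$. Cauchy--Schwarz and the inequality $e^{-c/(q\theta)}\le C\min\{1,q\theta\}$ now give both bounds for $y^0$. The argument for $x^0$ is the same. \qed

\section{Proof of Proposition \ref{pro:score}}\label{app:score}

Write $W_zT=\int T\,dW_z$. For $s\in I_1$, take a jointly measurable version of
\[
T_s=\frac{d(W_{s+h}-W_s)}{d(W_{s+h}+W_s)}\in[-1,1]\,,\qquad\text{and let}\quad D_s=W_sT_s^2+W_{s+h}T_s^2\,.
\]
Then $H^2(s,s+h)\le D_s\le2H^2(s,s+h)$, so $\int_{I_1}D_s\,ds\asymp h^\gamma$. Also $W_{s+h}T_s=-W_sT_s=D_s/2$. For $z'\in\{s,s+h\}$ and any $z$, the triangle inequality and Cauchy--Schwarz give
\begin{equation}
\sqrt{W_zT_s^2}\le\sqrt{D_s}+H(z,z')\,,\qquad |W_zT_s-W_{z'}T_s|\le H(z,z')\big(2\sqrt{D_s}+H(z,z')\big)\,.\label{eq:test}
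\end{equation}

Let $k_0$ be a smooth probability density supported in $[-\varsigma,\varsigma]$, where $\varsigma$ is a small constant chosen below. Let $k=\one_{[-1,0]}*k_0$, so that $\int k=1$ and $k'(t)=k_0(t+1)-k_0(t)$. Define
\[
c_s=\int k\Big(\frac{s-z}h\Big)W_zT_s\,\frac{dz}h\,,\qquad
\psi^0(y,x)=\int_{I_1}k\Big(\frac{s-x}h\Big)\big(T_s(y)-c_s\big)\frac{ds}h\,,
\]
\[
\omega^0(z)=\int_{I_1}\Big(1+\frac{|s-z|}h\Big)^{-4}\big(D_s+H^2(z,s)+|c_s|\big)\frac{ds}h\,.
\]
Clearly $|\psi^0|\le2$ and $\omega^0\le C$. By (\ref{eq:test}), both $|W_zT_s|$ and $W_zT_s^2$ are at most $C(D_s+H^2(z,s))$. Thus A1 gives $\int_{I_1}|c_s|\,ds\le Ch^\gamma$, and
\[
\int\omega^0\le Ch^\gamma\int(1+|t|)^{-4}(1+|t|^\gamma)\,dt\le Ch^\gamma\,.
\]

Let $m(z,\Delta)=W_z\psi^0(\cdot,z+\Delta)$. Differentiating the kernel $k$ gives
\[
h^j|\partial_\Delta^jm(z,\Delta)|\le C\omega^0(z)(1+|\Delta|/h)^4\,,\qquad j=0,1,2\,.
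\]
By Jensen's inequality, the same bound holds for $W_z[\psi^0(\cdot,z+\Delta)^2]$. Put $b^0=m(\cdot,0)$ and $w^0=-\partial_\Delta m(\cdot,0)$. Use Taylor's formula for $|\Delta|\le h$ and the triangle inequality for $|\Delta|>h$. This yields
\[
|m(z,\Delta)-b^0(z)+w^0(z)\Delta|\le C\omega^0(z)(\Delta^2/h^2+\Delta^4/h^4)\,.
\]

Let $\phi$ be $1$-Lipschitz. By the choice of $c_s$, we may replace $\phi(z)$ by $\phi(z)-\phi(s)$ in the double integral $\int b^0\phi$. Hence $|\int b^0\phi|\le Ch^{1+\gamma}$. In $\int w^0\phi$, replacing $\phi(z)$ by $\phi(s)$ costs $O(h^\gamma)$, and $c_s$ then drops out because $\int k'=0$. So
\[
\int w^0\phi=\frac1h\int_{I_1}\phi(s)\int k_0(t)\big(W_{s+h-ht}T_s-W_{s-ht}T_s\big)\,dt\,ds+O(h^\gamma)\,.
\]
By (\ref{eq:test}), A1 and Cauchy--Schwarz, the inner integral differs from $D_s$ by at most $C\varsigma^{\gamma/2}h^\gamma$ in $L^1(I_1)$, with $C$ independent of $\varsigma$. Take $\phi$ to be the normal density, which is bounded below on $I_1$, and fix $\varsigma$ small. Then $Z=\int w^0\phi\asymp h^{\gamma-1}$ for small $h$. Set
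\[
\psi_h(y,x)=\frac{\psi^0(y,x)-\psi^0(-y,-x)}{2Z}\,.
\]
By A0, its weight is $w(z)=(w^0(z)+w^0(-z))/(2Z)$. Properties (i)--(iv) follow with $\omega(z)=Ch^{-\gamma}(\omega^0(z)+\omega^0(-z))$.

For $\chi_h$, repeat the construction with $I_2$ and $\gamma'$, using A2. Take $\phi(t)$ to be $t$ times the normal density, which is bounded below on $I_2$. Set $\chi_h(y,x)=(\psi^0(y,x)+\psi^0(-y,-x))/(2Z)$. Then $\tilde w(z)=(w^0(z)-w^0(-z))/(2Z)$ is odd and $\E[g\tilde w(g)]=1$. Finally, add the two functions $\omega$. \qed

\section{Proof of Proposition \ref{pro:avg}}\label{app:avg}

We first replace a concentrated weight by a polynomial of bounded degree. Let $\rho=|v|/\sqrt r$, and let $f$ be any of $\omega,w,\tilde w$. Put $c_k(\rho)=\E[f(\rho g)P_k(g)]$ if $\rho\ge1/2$, and $c_k(\rho)=0$ otherwise. Since $\int|f|\le1$, Cram\'er's inequality gives $|c_k|\le1$. Differentiating the normal density in $\rho$ gives $|c_k(\rho)-c_k(1)|\le C|\rho-1|$ for $k\le2$. Define
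\[
Q=\sum_{k<80}c_k(\rho)P_k(\<u,\bv\>)\,.
\]

\begin{lemma}\label{lem:poly}
Let $F$ be a Hilbert space valued function of the column. For large $r$, outside a set of $u$ of probability $2\exp(-r^{1/4})$, we have $|\Ec[(f(z)-Q)F]|\le r^{-16}\|F\|_2$.
\end{lemma}

\begin{proof}
Assume $\|F\|_2=1$. The columns with $\rho<1/2$ contribute at most $\exp(r^{1/4}-cr)$. The other columns contribute $\sum_{k\ge80}G_k(u)$, where the $G_k=\Ec[c_kP_k(\<u,\bv\>)F]$ are orthogonal polynomials in $u$. Let primes denote an independent column, and let $\tau=\<\bv,\bv'\>$. Then
\[
\E|G_k|^2=\E\big[\<c_kF,c_k'F'\>\tau^k\big]\le\E[c_k^2|F|^2]\;\E|\tau|^k\,.
\]
Let $q=\lceil r^{1/4}\rceil$. For $80\le k\le q$, hypercontractivity gives $\|G_k\|_q\le(q^2/r)^{k/2}\le(2r^{-1/4})^k$. The sum of these terms has $L^q$ norm at most $r^{-18}$. It therefore exceeds $r^{-17}$ with probability at most $e^{-q}$.

For the other terms, note that $\sum_kc_k^2\le e^{2q}$ and that $\E|\tau|^k$ decreases in $k$. Thus $\E|\sum_{k>q}G_k|^2\le e^{2q}(q/r)^{q/2}\le r^{-34}e^{-q}$. Markov's inequality completes the proof.
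\end{proof}

We may assume $|u|\le2\sqrt r$, and then $\Ec Q^2\le C$. For part (a), apply the lemma to $F=1$ and to $F=y^{\otimes8}$. Pair the second conclusion with $a^{\otimes8}$, and apply Cauchy--Schwarz to $\Ec[Q\<a,y\>^8]$. The last inequality in (a) follows from (\ref{eq:mink}).

For part (b), apply the lemma to $F=v\otimes y$ and to $F=y$. This replaces $w$ and $\tilde w$ by their polynomials $Q$, at a cost of $Cr^{-15}\|y\|_4$. The resulting expressions are polynomials in $u$ of degree at most $80$. By hypercontractivity, it suffices to bound their $L^2$ norms by $Cr^{-1/4}\|y\|_4$.

The product formula for Hermite polynomials reads
\[
P_k(\<u,\bv\>)\<u,y\>=\sqrt k\,\<\bv,y\>P_{k-1}(\<u,\bv\>)+\Xi_{k+1}\,.
\]
Here $\Xi_{k+1}$ has pure Hermite degree $k+1$ in $u$, and
\[
\E_u[\Xi_{k+1}\Xi_{k+1}']=\tau^k\<y,y'\>+k\tau^{k-1}\<\bv,y'\>\<\bv',y\>\,.
\]
So every term $X$ of degree $d\ge2$ in the expansion of $Q\<u,y\>$ satisfies
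\[
|\E_u[XX']|\le C\big(|\tau|^{d-1}|y||y'|+|\tau|^{d-2}|\<\bv,y'\>\<\bv',y\>|\big)\,.
\]
By independence, $\|\<\bv,y'\>\|_4\le C\|y\|_4/\sqrt r$. H\"older's inequality now gives
\[
\E_u|\Ec X|^2\le Cr^{(1-d)/2}\|y\|_4^2\,,\qquad \E_u|\Ec[Xv]|^2\le Cr^{(2-d)/2}\|y\|_4^2\,.
\]
For $\tilde w$ the degrees $d$ are even, and the first bound handles $d\ge2$. For $w$ they are odd, and the second bound handles $d\ge3$.

Three terms remain, and for these we use $\Ec[yv^T]=0$. The term of degree $0$ for $\tilde w$ is
\[
\Ec[c_1\<\bv,y\>]=\Ec\big[(c_1(\rho)-\rho c_1(1))\<\bv,y\>\big]=O(r^{-1/2}\|y\|_2)\,.
\]
The terms of degree $1$ for $w$ are $B_0u$ and $\sqrt2B_2u$, where
\[
B_0=\Ec\big[(c_0(\rho)-c_0(1))vy^T\big]\,,\qquad B_2=\Ec\big[c_2(\rho)\<v,y\>\bv\bv^T\big]\,.
\]
Testing $B_0$ against matrices of unit Frobenius norm gives $\|B_0\|_F\le Cr^{-1/2}\|y\|_2$. A traceless matrix $Z$ satisfies $\|\bv^TZ\bv\|_2\le\sqrt2\|Z\|_F/r$. Hence the traceless part of $B_2$ has Frobenius norm at most $Cr^{-1/2}\|y\|_4$. Its scalar part has Frobenius norm
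\[
r^{-1/2}\big|\Ec[(c_2(\rho)-c_2(1))\<v,y\>]\big|\le Cr^{-1/2}\|y\|_2\,.
\]
Since $\|Bu\|_2=\|B\|_F$ for any matrix $B$, part (b) follows. \qed

\section{Proof of Theorem \ref{thm:main}(a)}\label{app:upper}

We analyze one run, on the event of Proposition \ref{pro:init}. Until the last paragraph we assume $\ell_1\ge\ell_0+2$, and constants do not depend on $\ell_0$. We choose $\ell_0$ large first, and then $C_0$.

By definition, $\theta\le\ell_1^8\delta_{\ell_1}\le4\theta$. In particular $\ell_1\le C\log(\eps/r)$. For any absolute constant $K'$, we can therefore choose $K$ and $C_0$ in (\ref{eq:range}) so that
\begin{equation}
r^{-1/2}\le\theta\le\ell_1^{-K'}\,.\label{eq:small}
\end{equation}
We use this to absorb fixed powers of $\ell\le\ell_1$. It also gives $\exp(-r^{c_1})\le2^{-300\ell}$. For $\ell\le\ell_1$, the two cases of (\ref{eq:pred}) have the following further properties:
\begin{align}
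\lambda=1:&\qquad\theta^2\le4r/\eps\le4\delta_*\,,\quad\text{and hence}\quad\theta\le4\cdot2^{-\ell}\,;\label{eq:lin}\\
\lambda=0:&\qquad\theta\le2/\sqrt r\,,\quad\text{and hence}\quad\delta_\ell\sqrt r\le8\,\ell_1^{-8}2^{\ell-\ell_1}\,.\label{eq:bil}
\end{align}
The hypothesis $\gamma\ge1$ is used only in (\ref{eq:lin}).

\subsection{Representing the error}

Let $\Delta=\hz-z$. We maintain a function $x$ of the row and a function $y$ of the column such that
\begin{equation}
\sqrt r\,\Delta=\<x,v\>+\<u,y\>+\sqrt r\,\zeta\,,\label{eq:rep}
\end{equation}
where
\[
\sqrt r\,\zeta=\begin{cases}\<x,y^0\>+\<x^0,y\>-\<x^0,y^0\>&\text{if }\lambda=1,\\
\<x,(G-I)v\>+\<u,(G^{-1}-I)y\>+\<x,y\>&\text{if }\lambda=0.\end{cases}
\]
In the second case $G$ is an $\cF$-measurable matrix, with $\hu=G^{-T}u+x$ and $\hv=Gv+y$. Initially $x=x^0$, $y=y^0$ and $G=I$. In both cases, adding a vector to $\hu$ adds the same vector to $x$.

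We describe a row step. A column step is symmetric, with $G^{-T}$ in place of $G$. Let $\kappa=0$ if $\lambda=1$, and let $\kappa=\|G-I\|_\op+[y]_{16}$ if $\lambda=0$.

Before the step we \emph{recenter}. This changes the representation but not the estimates. Assume $\kappa\le1/20$, and let $D=\Ec[yv^T]$. Then $\|D\|_F\le\|y\|_2$ by Bessel's inequality, and $\|D\|_\op\le[y]_2$.
\begin{itemize}
\item If $\lambda=0$, replace $(G,x,y)$ by $\big(G+D,\ x+(G^{-T}-(G+D)^{-T})u,\ y-Dv\big)$.
\item If $\lambda=1$, replace $(x,y)$ by $(x+D_1^Tu^0,\ y-D_1v^0)$, where $D_1=D(\Ec[v^0v^T])^{-1}$. The inverse exists because $\|\Ec[v^0v^T]-I\|_\op\le C\theta$.
\end{itemize}
Identity (\ref{eq:rep}) is preserved, $\kappa$ grows by a factor of at most $6$, and now $\Ec[yv^T]=0$. Let $d$ be the change in $x$ or in $y$. In terms of the old $y$, and for $\ell_0\le\ell\le\ell_1$,
\begin{equation}
\|d\|_{32}\le C\|y\|_2\,,\qquad\prob\big(|d|>C\ell\|y\|_2\big)\le2^{-200\ell}\,.\label{eq:recenter}
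\end{equation}
Indeed, the part of $d$ that is linear in $u$ or $v$ has Gaussian tails. If $\lambda=1$, there is also a part linear in $x^0$ or $y^0$. By (\ref{eq:mink}) its $L^{1000}$ norm is at most $C\theta\|y\|_2$, and we apply Markov's inequality and (\ref{eq:lin}).

\subsection{The update of one row}

Write $x=x_\parallel+x_\perp$, where $x_\parallel$ is the component along $u$.

\begin{lemma}\label{lem:row}
Let $\ell_0\le\ell\le\ell_1$, $\alpha\ge\delta_*+\lambda\ell\theta^2$ and $\ell\alpha\le h\le\ell^{40}\theta$. Assume that $\Ec[yv^T]=0$, $\|y\|_{16}\le\alpha\sqrt r$ and $\kappa\le1/2$. Put
\[
\cE=h^2+h\theta+\frac{\ell^2\alpha^2}h+\ell^3\theta^{1/4}\alpha+\ell\kappa\alpha+\lambda\ell^2\theta^2\,,\qquad
\nu=\frac r{Nh^\gamma}\,,\qquad\nu'=\frac1{Nh^{\gamma'}}\,.
\]
Outside a set of row states of probability $2^{-200\ell}$, every row with $|x|\le\ell\alpha\sqrt r$ has the following property. With probability at least $1-4e^{-\ell^2}$ over the batch and the new observations,
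\begin{align*}
|\Pi S+x_\perp|&\le C\sqrt r\,\big(\cE+\ell^2h\sqrt\nu\big)&&\text{if }\nu\le1\,,\\
|su^0+x_\parallel|&\le C\sqrt r\,\big(\cE+\ell^2h\sqrt{\nu'}\big)&&\text{if }\nu'\le1\,.
\end{align*}
\end{lemma}

\begin{proof}
\emph{Typical rows.} Let $\rho=|u|/\sqrt r$. We impose the following conditions. Each fails with probability at most $C2^{-300\ell}$.
\begin{enumerate}
\item $|\rho-1|\le r^{-1/4}$ and $|x^0|\le\ell^2\theta\sqrt r$. The second bound uses Proposition \ref{pro:init}.
\item Proposition \ref{pro:avg}(a) holds for each of $v$, $y$ and $y^0$, and Proposition \ref{pro:avg}(b) holds for $y$. The weights are those of Proposition \ref{pro:score}, divided by a constant. They are admissible because $h^{-2}\le\eps^{2/\gamma}\le\exp(r^{1/4})$.
\item $(\Ec\<u,y\>^{16})^{1/16}\le\ell\|y\|_{16}$. If $\lambda=0$, the same holds with $(G^{-1}-I)y$ in place of $y$. By Minkowski's inequality, the left side has $L^q$ norm at most $\sqrt q\|y\|_{16}$ for every $q\ge16$, which gives the probability bound.
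\item If $\lambda=1$, then $(\Ec\<x^0,y\>^{16})^{1/16}\le\sqrt\theta\,\|y\|_{16}$. Here the left side has $L^{1000}$ norm at most $C\theta\|y\|_{16}$, and we use (\ref{eq:lin}).
\end{enumerate}
Fix such a row with $|x|\le\ell\alpha\sqrt r$. Applying Proposition \ref{pro:avg}(a) to each term of (\ref{eq:rep}) gives
\begin{equation}
\|\zeta\|_\omega\le C\ell(\kappa+\sqrt\theta)\alpha+C\lambda\ell^2\theta^2\le C\cE\,,\qquad\|\Delta\|_\omega\le C\ell\alpha\le Ch\,.\label{eq:weighted}
\end{equation}
For every unit vector $e$, we also have $\|\<e,v\>\|_\omega\le C$ and $\|\<e,y^0\>\|_\omega\le C\theta$.

\emph{The means.} Let $R$ be the remainder in Proposition \ref{pro:score}(i). The mean of $S$ is $\sqrt r\,\Ec[(b-w\Delta+R)v^0]$, where $v^0=v+y^0$. Test each vector below against a unit vector, and apply H\"older's inequality for the finite measure $\omega(z)\,d\prob$. This gives
\[
|\Ec[Rv^0]|\le C\ell^2\alpha^2/h\,,\quad|\Ec[by^0]|\le Ch\theta\,,\quad|\Ec[w\Delta y^0]|\le C\ell\alpha\theta\,,\quad|\Ec[w\zeta v]|\le C\cE\,.
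\]
Since $v$ is Gaussian, $|\Ec[b(z)v]|=|\E[gb(\rho g)]|\le Ch^2$ by Proposition \ref{pro:score}(ii). Proposition \ref{pro:avg}(b) gives $|\Ec[w\<u,y\>v]|\le C\theta^{1/4}\alpha\sqrt r$. The only term left is
\[
\Ec[w(z)\<x,v\>v]=\E[w(\rho g)]\,x_\perp+\E[g^2w(\rho g)]\,x_\parallel\,.
\]
As $\int|w|\le C$, the first coefficient is $1+O(r^{-1/4})$ and the second is $O(1)$. Moreover, $\Pi$ is within $C\ell^2\theta$ of the projection orthogonal to $u$. So the mean of $\Pi S$ is $-x_\perp+O(\cE\sqrt r)$.

The same estimates for $\chi_h$ show that the mean of $s$ is
\[
-\E[g\tilde w(\rho g)]\,\<x,\bar u\>/\sqrt r+O(\cE)\,.
\]
Here $\E[g\tilde w(\rho g)]=1+O(r^{-1/4})$ and $|u^0/\sqrt r-\bar u|\le r^{-1/4}+\ell^2\theta$. So the mean of $su^0$ is $-x_\parallel+O(\cE\sqrt r)$.

\emph{The fluctuations.} Given the row, $S$ is a sum of $|B|$ independent vectors. We have $|v^0|\le2\sqrt r$. By Proposition \ref{pro:score}(iii) and (\ref{eq:weighted}), each summand has length at most $Ch\nu$, and the total variance is at most $Crh^2\nu$. For $s$, the corresponding bounds are $Ch\nu'$ and $Ch^2\nu'$. Bernstein's inequality with $t=\ell^2$ completes the proof.
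\end{proof}

\subsection{The induction}

A few rows fail at each step, and we have to keep track of their errors. Call $x$ \emph{$(\alpha,\ell)$-bounded} if there is a set $\cB$ of states such that
\[
|x|\le\alpha\sqrt r\ \text{ outside }\cB\,,\qquad\prob(\cB)\le2^{-100\ell}\,,\qquad\|x\one_\cB\|_{16}\le2^{-\ell}\delta_*\sqrt r\,.
\]

\begin{lemma}\label{lem:step}
Consider a row step of Algorithm 1 at level $\ell$. Assume that $\kappa\le1/20$, that $x$ is $(\alpha,\ell)$-bounded, and that $y$ is $(\alpha',\ell)$-bounded, where $\delta_\ell\le\alpha'\le\alpha\le\ell^{12}\delta_\ell$. Recenter and perform the step. With probability at least $1-2^{-\ell}$ over the batch,
\[
x\text{ becomes }(\ell^{-10}\delta_\ell+\ell^2\kappa\alpha,\ \ell-1)\text{-bounded}\,,\qquad y\text{ becomes }(C\ell\alpha',\ \ell-1)\text{-bounded}\,.
\]
\end{lemma}

\begin{proof}
By (\ref{eq:recenter}), after recentering we have $\|y\|_{16}\le C\alpha'\sqrt r$. We also have $|x|\le C\ell\alpha\sqrt r$ and $|y|\le C\ell\alpha'\sqrt r$, outside the old exceptional sets and new ones of probability $2^{-200\ell}$.

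Apply Lemma \ref{lem:row} with $C\alpha$ in place of $\alpha$ and $h=\ell^{40}\delta_\ell$. By (\ref{eq:small}) and (\ref{eq:lin}), we have $\cE\le C\ell^{-14}\delta_\ell+C\ell\kappa\alpha$. Since $N\ge\eps/\ell^2$, the definition of $\delta_*$ gives $\nu,\nu'\le\ell^22^{-\gamma\ell}$. When the conclusions of Lemma \ref{lem:row} hold, it follows that
\[
|x+\Pi S+su^0|\le(\ell^{-10}\delta_\ell+\ell^2\kappa\alpha)\sqrt r\,,
\]
and the projection in {\sc Refine} has no effect. By Fubini's theorem and Markov's inequality, with probability at least $1-2^{-\ell}$ over the batch, the Bernstein bounds fail only on a set of extended row states of probability $2^{\ell+2}e^{-\ell^2}$.

On each side, let $\cB'$ be the union of the old exceptional set and the new ones. Then $\prob(\cB')\le2^{-100(\ell-1)}$. The total change in $x$ has $L^{32}$ norm at most $Ch\sqrt r$, because the update is projected. By H\"older's inequality, the new $x$ satisfies
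\[
\|x\one_{\cB'}\|_{16}\le2^{-\ell}\delta_*\sqrt r+Ch\sqrt r\,\prob(\cB')^{1/32}\le2^{-(\ell-1)}\delta_*\sqrt r\,.
\]
The same argument applies to $y$.
\end{proof}

We now follow the loop. By Proposition \ref{pro:init}, $\prob(|x^0|>\ell^2\theta\sqrt r)\le Ce^{-c\ell^2}$. So at $\ell=\ell_1$, both $x^0$ and $y^0$ are $(\ell^{10}\delta_\ell,\ell)$-bounded.

In the first step $\kappa\le C\theta$. Afterwards the bound on $x$ is $2\ell^{-10}\delta_\ell$, and the bound on $y$ is $C\ell^{11}\delta_\ell$.

The second step updates the columns, with $\alpha=\ell^{12}\delta_\ell$ and $\alpha'=\delta_\ell$. If $\lambda=0$, then (\ref{eq:bil}) gives $\kappa\le C\theta+\|x\|_{16}\le C\ell^{-18}$. The new bound on $y$ is therefore at most $C\ell^{-4}\delta_\ell\le\delta_{\ell-1}$.

Before every later step, at level $\ell$, we claim that the side just updated is $(\delta_\ell,\ell)$-bounded and the other side is $(\ell^2\delta_\ell,\ell)$-bounded. This holds before the third step. Suppose it has held so far. If $\lambda=0$, the first recentering moved $G$ by at most $C\theta$, and the one at any later level $k$ moved it by at most $C\delta_k\sqrt r$. By (\ref{eq:small}) and (\ref{eq:bil}),
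\begin{equation}
\|G-I\|_\op+\kappa\le C\ell_1^{-8}\,.\label{eq:G}
\end{equation}
For either value of $\lambda$, Lemma \ref{lem:step} now gives the bounds $C\ell^{-4}\delta_\ell\le\delta_{\ell-1}$ and $C\ell\delta_\ell\le(\ell-1)^2\delta_{\ell-1}$. This proves the claim.

All steps succeed with probability at least $1-2^{-\ell_0}\ge1-\eta$. From now on, constants may depend on $\ell_0$. At the end of the loop,
\begin{equation}
\|x\|_{16}+\|y\|_{16}\le C\delta_*\sqrt r\,.\label{eq:end}
\end{equation}
If $\ell_1<\ell_0+2$, then $\theta\le C\delta_*$, and (\ref{eq:end}) holds for the initial estimate. In either case $[y]_2\le C$ when $\lambda=0$. Independent vectors satisfy $\|\<X,X'\>\|_2\le\|X\|_2[X']_2$, so (\ref{eq:rep}) and (\ref{eq:lin}) give $\|\Delta\|_2\le C\delta_*$. By Markov's inequality, the total squared error of the run exceeds $Cn^2\delta_*^2$ with conditional probability at most $\eta$. Each run thus fails with probability at most $3\eta$, and there are three runs. \qed

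\section{Proof of Theorem \ref{thm:main}(b)}\label{app:lower}

Let $V\in\R^{n\times r}$ be the right factor. Given $\hM$, define $\hu_i$ so that $V\hu_i/\sqrt r$ is the projection of row $i$ of $\hM$ onto the range of $V$. With probability at least $1-\eta/2$ we have $V^TV\succeq nI/2$, and then
\begin{equation}
\RMSE^2\ge\frac1{2nr}\sum_i|\hu_i-u_i|^2\,.\label{eq:rows}
\end{equation}
By Markov's inequality, it suffices to show that $\prob(|\hu_i-u_i|\le c\delta_*\sqrt r)\le\eta/4$ for each $i$. We fix $i$, drop it from the notation, and treat the two terms of $\delta_*$ separately.

\paragraph{Directions.}
Let $\delta=(r/\eps)^{1/\gamma}\le1/2$. Write $u=\sqrt{1-\delta^2}\,u'+\delta u''$, with $u',u''$ independent standard Gaussian vectors. Reveal $u'$, $V$, $E$, and all other rows with their observations. The noise is independent across entries, so the conditional mutual information between $u''$ and the observations is at most $\eps\,I(z;Y\,|\,u',v)$.

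With $\rho=|v|/\sqrt r$ we have $z=\mu+\delta\rho g$. Here $\mu$ is a function of $(u',v)$, it is ${\cal N}(0,(1-\delta^2)\rho^2)$ given $v$, and $g$ is independent of $(u',v)$. The Kullback--Leibler divergence between two of the laws $W_t$ may be infinite, so we reveal $g$ one bit at a time.

Let $b_1,b_2,\dots$ be the binary digits of $\Phi(g)$, where $\Phi$ is the normal distribution function. Let $g^{(k)}$ and $z^{(k)}$ result from flipping $b_k$. A fair bit with output laws $Q_0,Q_1$ carries information at most
\[
\frac12\int\frac{(dQ_0-dQ_1)^2}{dQ_0+dQ_1}\le\int\big(\sqrt{dQ_0}-\sqrt{dQ_1}\big)^2\,,
\]
because divergence is bounded by the $\chi^2$ distance. Use the chain rule and the joint convexity of the squared Hellinger distance. Then average over $\mu$ by A1. This gives
\[
I(z;Y\,|\,u',v)\le\sum_k\E H^2(z,z^{(k)})\le C\delta^\gamma\,\E[(1+\rho^{-1})\rho^\gamma]\sum_k\E|g-g^{(k)}|^\gamma\,.
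\]
Unless $\Phi(g)$ is within $2^{1-k/2}$ of $0$ or $1$, we have $|g-g^{(k)}|\le C2^{-k/2}$. By Cauchy--Schwarz, the exceptional event contributes at most $C2^{-k/4}$ to the $k$th term. So the series converges, and the total information is at most $C\eps\delta^\gamma=Cr$.

Any ball of radius $c\sqrt r$ has standard Gaussian measure at most $(2c)^r$. Fano's inequality now gives
\[
\prob\big(|\hu-u|\le c\delta\sqrt r\big)\le\frac{Cr+\log2}{r\log(1/(2c))}\,,
\]
which is at most $\eta/4$ for small $c$.

\paragraph{Lengths.}
Let $h_0=c\,\eps^{-1/\gamma'}$ and $0<h\le h_0$. Let $\prob_h$ be the joint law of $u$ and the data, including $V$, when the row is generated from $e^hu$ instead of $u$. By A2 and subadditivity, the squared Hellinger distance between $\prob_0$ and $\prob_h$ is at most
\[
\eps\,\E H^2(z,e^hz)\le C\eps\big(h^{\gamma'}+\prob(\rho\notin[1/2,2])\big)\,.
\]
The last probability is exponentially small in $r$. Under $\prob_h$, the law of $e^hu$ and the data is within $Ch\sqrt r$ of $\prob_0$ in total variation, since only the Gaussian prior differs. Note that $h_0\sqrt r\le c$.

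Let $X=\log(|\hu|/|u|)$. For small $c$ and large $C_0$, the two bounds show that the laws of $X$ and $X+h$ under $\prob_0$ are within $\eta/16$ in total variation. Let $m=\lceil16/\eta\rceil$ and $I=(-h_0/(2m),h_0/(2m))$. The translates $I-jh_0/m$, for $1\le j\le m$, are disjoint. Hence $\prob(X\in I)\le1/m+\eta/16\le\eta/8$. If $X\notin I$ and $|u|\ge\sqrt r/2$, then $|\hu-u|\ge c'\eps^{-1/\gamma'}\sqrt r$. This proves the theorem. \qed

\paragraph{Proof of Remark \ref{rem:small}.}
Let $\varrho=a\sqrt r/(2\sqrt{\log\eps})$, and fix $u$ with $\varrho/2\le|u|\le\varrho$. Each entry of this row lies outside $(-a,a)$ with probability at most $2\eps^{-2}$. So with probability at least $1/2$, all its observed entries lie in $(-a,a)$ and $V^TV\succeq nI/2$. On this event $u$ and $u/2$ produce the same data. Thus the values of $\E[|\hu-u|^2\one\{V^TV\succeq nI/2\}\,|\,u]$ at $u$ and at $u/2$ add up to at least $c\varrho^2$. Integrating over $u$ gives $c(a,r)\varrho^{r+2}$, and (\ref{eq:rows}) completes the proof. \qed

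\section{Proof of Theorem \ref{thm:mult}}\label{app:mult}

\subsection{The upper bound}

Here $\lambda=0$, $\delta_*\sim\eps^{-1/2}$ and $\ell_1\ge c\log r$. We work on the event where (\ref{eq:G}) and (\ref{eq:end}) hold. The parameter $\ell$ of Algorithm 2 tends to infinity. Each of $\theta$, $r/\sqrt\eps$, $\delta_*\sqrt r$ and $\ell_1^{-1}$ is eventually smaller than any fixed negative power of $\ell$. The same is true of $\kappa$ during the two extra steps.

\paragraph{Directions.}
For the extra row step, recenter and use the first conclusion of Lemma \ref{lem:row}, with $\alpha=C\delta_*$ and $h=\ell^3\delta_*$. We have $\nu\le Cr/\sqrt\eps$, so $\cE+\ell^2h\sqrt\nu\le C\delta_*/\ell$.

By Markov's inequality, the rows with $|x|>\ell\alpha\sqrt r$ have probability at most $\ell^{-16}$. Hence, with probability $1-o(1)$ over the batch, the new error is $x_\parallel+O(\delta_*\sqrt r/\ell)$ outside a set of rows of probability $2\ell^{-16}$. On that set the update has length at most $h\sqrt r$, so the set contributes at most $C\delta_*\sqrt r/\ell$ to the $L^4$ norm. We conclude that the new error has the form
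\begin{equation}
x={\sf a}u+x'\,,\qquad\|{\sf a}\|_{16}\le C\delta_*\,,\qquad\|x'\|_4\le C\delta_*\sqrt r/\ell\,,\label{eq:radial}
\end{equation}
where ${\sf a}$ is a scalar function of the row. Also $\|x\|_{16}\le C\ell^3\delta_*\sqrt r$.

Recentering before the column step subtracts $\E[xu^T]u$ from $x$. By Bessel's inequality,
\[
\big\|\E[xu^T]-\E[{\sf a}]I\big\|_F\le\sqrt2\,\|{\sf a}\|_2+\|x'\|_2\,.
\]
So (\ref{eq:radial}) persists, with ${\sf a}-\E{\sf a}$ in place of ${\sf a}$. By (\ref{eq:recenter}), we still have $\|y\|_{16}\le C\delta_*\sqrt r$.

Repeat the argument for the columns, with $\alpha=C\ell^3\delta_*$ and $h=\ell^9\delta_*$. The exceptional probability is now $O(\ell^{-64})$. We obtain $y={\sf b}v+y'$, with the bounds of (\ref{eq:radial}). By (\ref{eq:rep}),
\[
\Delta=({\sf a}+{\sf b})z+\Delta'\,,\qquad\|\Delta'\|_4\le C\delta_*/\ell\,,\qquad\|\Delta\|_{16}\le C\ell^9\delta_*\,.
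\]

\paragraph{Lengths.}
The run has not yet used the active block, so the pattern and the noise there are independent of all states. Let $\beta=\ell^{-1/2}$, and note that $\prob(|\hz|<\beta)\le C\beta$. Given the states, the mean of $t_{ij}$ is
\[
\frac{\one\{|\hz|\ge\beta\}}{J}\Big(\frac{(1+\sigma^2)z^2-z\hz}{\sigma^2\hz^2}-1\Big)=\one\{|\hz|\ge\beta\}\Big(-\frac\Delta{\hz}+O\Big(\frac{\Delta^2}{\beta^2}\Big)\Big)\,.
\]
This equals $-({\sf a}_i+{\sf b}_j)+e_{ij}$, where $\|e\|_4\le C\delta_*(\beta^{3/16}+(\ell\beta)^{-1})+o(\delta_*)=o(\delta_*)$. Define
\[
t_{ij}^*=\frac{\one\{(i,j)\in E\}}{pJ}\Big(\frac{\xi_{ij}}\sigma+\xi_{ij}^2-1\Big)\,.
\]
These variables are independent of each other and of the states. They have mean zero and variance $1/(pJ)$.

Write $t_{ij}=-({\sf a}_i+{\sf b}_j)+e_{ij}+t^*_{ij}+t'_{ij}$. Given the states, the $t_{ij}'$ are independent and centered, with variance at most $L_{ij}/p$, where
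\[
L_{ij}=C\big(\one\{|\hz_{ij}|<\beta\}+\Delta_{ij}^2/\beta^2+\Delta_{ij}^4/\beta^4\big)\,,\qquad\|L_{ij}\|_2=o(1)\,.
\]
The operator $\cA$ fixes the array ${\sf a}_i+{\sf b}_j$. Therefore
\[
\hM-z=\Delta'-({\sf a}+{\sf b})\Delta+\hz\,\cA e+\hz\,\cA t'+\Delta\,\cA t^*+z\,\cA t^*\,.
\]
We have $\|\cA e\|_4\le3\|e\|_4$, $\ \E[\hz^2(\cA t')^2]\le C\|\hz\|_4^2\|L_{ij}\|_2/\eps$, and $\|\cA t^*\|_4\le C\delta_*$. So each of the first five terms has $L^2$ norm $o(\delta_*)$. The contribution of the overall mean of $t^*$ is also $o(\delta_*)$.

What remains is $T_{ij}=M_{ij}(\bar t^*_{i\cdot}+\bar t^*_{\cdot j})$, where the bars denote row and column means. The active block has sides at least $(1-5\eta)n$, so
\[
\E T_{ij}^2\le\frac{2+o(1)}{(1-5\eta)J\eps}\,,\qquad\E T_{ij}^4\le C\eps^{-2}\,.
\]
Suppose $i\ne i'$ and $j\ne j'$. Then $T_{ij}$ and $T_{i'j'}$ become independent once the summands at $(i,j')$ and $(i',j)$ are deleted. The deletion changes them by $O(p^{1/4}/\eps)=o(\eps^{-1/2})$ in $L^4$. Hence ${\rm Cov}(T_{ij}^2,T_{i'j'}^2)=o(\eps^{-2})$.

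By Chebyshev's inequality, with probability $1-o(1)$ the sum of $T_{ij}^2$ over the entries assigned to the run is within $o(n^2/\eps)$ of its mean. Adding the three runs gives $\RMSE^2\le(1+o(1))\delta_\times^2/(1-5\eta)$, which proves (a).

\subsection{The lower bound}

We use the van Trees argument \cite{GL95}. Let $\alpha_i=\log|u_i|$ and $\beta_j=\log|v_j|$. Fix a large constant $\Lambda$, and let $\tau^2=\Lambda/\eps$. Reveal all the directions $\bar u_i,\bv_j$. Reveal also every $\alpha_i$ and $\beta_j$, perturbed by independent ${\cal N}(0,\tau^2)$ errors.

Let $S_i$ and $S_j'$ be the derivatives in $\alpha_i$ and $\beta_j$ of the logarithm of the joint density of the lengths and all observations, given the directions. The prior contributes $r-|u_i|^2$ to $S_i$, with variance $2r$. The perturbed value contributes a term of variance $\eps/\Lambda$. Each observed entry of the row contributes $\xi_{ij}/\sigma+\xi_{ij}^2-1$, with variance $J$. Hence $S_i+S_j'$ is independent of the directions, and
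\[
\E(S_i+S_j')^2=4r+2\eps/\Lambda+2(\eps+p)J\,.
\]
Let $\bar z=\sqrt r\<\bar u_i,\bv_j\>$, so that $\E\bar z^2=1$ and $\E[\bar zM_{ij}]=1-o(1)$. We may assume that $\hM_{ij}$ has finite variance. Since $\partial M_{ij}/\partial\alpha_i=\partial M_{ij}/\partial\beta_j=M_{ij}$, integration by parts gives
\[
\E\big[(\hM_{ij}-M_{ij})\,\bar z\,(S_i+S_j')\big]=2\,\E[\bar zM_{ij}]\,.
\]
By Cauchy--Schwarz, every estimator that uses the revealed information satisfies
\begin{equation}
\E[\RMSE^2]\ge\frac{2-o(1)}{(J+1/\Lambda)\eps}\,.\label{eq:vt}
\end{equation}
As $\Lambda$ is arbitrary, the first claim of (b) follows.

Now suppose that $\RMSE\le(1-\eta)\delta_\times$ with probability $1-\pi_n$, where $\pi_n\to0$. The revealed directions and perturbed lengths give an estimate $M^\circ$ whose RMSE has fourth moment $O(\tau^4)$. Choose $L_n\to\infty$ with $L_n^2\pi_n\to0$. Output $\hM$ if $\|\hM-M^\circ\|_F\le L_n\tau n$, and output $M^\circ$ otherwise. The second case has probability $o(1)$. This estimator has $\E[\RMSE^2]\le(1-\eta)^2\delta_\times^2+o(1/\eps)$, which contradicts (\ref{eq:vt}) when $\Lambda$ is large. \qed

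\begin{thebibliography}{99}

\bibitem{ABL17} P.~Awasthi, M.-F.~Balcan and P.~M.~Long. The power of localization for efficiently learning linear separators with noise. \emph{J. ACM}, 63, 2017.

\bibitem{BDNN23} D.~Baby, A.~Das, D.~Nagaraj and P.~Netrapalli. Near optimal heteroscedastic regression with symbiotic learning. In \emph{COLT}, 2023.

\bibitem{BG17} D.~Barash and M.~Gavish. Optimal shrinkage of singular values under random data contamination. arXiv:1710.09787, 2017.

\bibitem{BBS17} Y.~Baraud, L.~Birg\'e and M.~Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.}, 207, 2017.

\bibitem{CP10} E.~J.~Cand\`es and Y.~Plan. Matrix completion with noise. \emph{Proc. IEEE}, 98, 2010.

\bibitem{CY24} J.~Chen and M.~Yuan. Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951, 2024.

\bibitem{CFMY19} Y.~Chen, J.~Fan, C.~Ma and Y.~Yan. Inference and uncertainty quantification for noisy matrix completion. \emph{Proc. Natl. Acad. Sci.}, 116, 2019.

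\bibitem{DPBW14} M.~A.~Davenport, Y.~Plan, E.~van den Berg and M.~Wootters. 1-bit matrix completion. \emph{Inf. Inference}, 3, 2014.

\bibitem{GMMM21} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49, 2021.

\bibitem{GL95} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem{GLPV22} S.~Gupta, J.~C.~H.~Lee, E.~Price and P.~Valiant. Finite-sample maximum likelihood estimation of location. In \emph{NeurIPS}, 2022.

\bibitem{HG26} C.~Huang and Y.~Gu. From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740, 2026.

\bibitem{IH81} I.~A.~Ibragimov and R.~Z.~Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem{JNS13} P.~Jain, P.~Netrapalli and S.~Sanghavi. Low-rank matrix completion using alternating minimization. In \emph{STOC}, 2013.

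\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{KKMSZ16} Y.~Kabashima, F.~Krzakala, M.~M\'ezard, A.~Sakata and L.~Zdeborov\'a. Phase transitions and sample complexity in Bayes-optimal matrix factorization. arXiv:1402.1298, 2014.

\bibitem{KMO10} R.~H.~Keshavan, A.~Montanari and S.~Oh. Matrix completion from a few entries. \emph{IEEE Trans. Inform. Theory}, 56, 2010. Numbering as in arXiv:0901.3150.

\bibitem{KMOnoise} R.~H.~Keshavan, A.~Montanari and S.~Oh. Matrix completion from noisy entries. \emph{J. Mach. Learn. Res.}, 11, 2010.

\bibitem{KO09} R.~H.~Keshavan and S.~Oh. {\sc OptSpace}: a gradient descent algorithm on the Grassman manifold for matrix completion. arXiv:0910.5260, 2009.

\bibitem{KT13} F.~J.~Kir\'aly and L.~Theran. Obtaining error-minimizing estimates and universal entry-wise error bounds for low-rank matrix completion. arXiv:1302.5337, 2013.

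\bibitem{LeCam73} L.~Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1, 1973.

\bibitem{LKZ15} T.~Lesieur, F.~Krzakala and L.~Zdeborov\'a. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. In \emph{Allerton Conference}, 2015.

\bibitem{MM22} N.~Matsumoto and A.~Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. In \emph{FOCS}, 2022.

\bibitem{MD19} A.~D.~McRae and M.~A.~Davenport. Low-rank matrix completion and denoising under Poisson noise. arXiv:1907.05325, 2019.

\bibitem{MRY18} A.~Montanari, F.~Ruan and J.~Yan. Adapting to unknown noise distribution in matrix denoising. arXiv:1810.02954, 2018.

\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.

\end{thebibliography}

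\end{document}
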